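# MUSIC with (1+ε)s Random Sensors: Uniform Stability up to a Small Fraction of Spurious Peaks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many random sensors MUSIC needs to detect $s$ frequencies from noisy multiple measurement vectors when a small fraction of spurious peaks is tolerated. We assume that the amplitude matrix has rank $s$, that $s$ is large, and that the aperture $N$ is at most $\exp(s^c)$. If $(1+\varepsilon)s$ sensors are placed uniformly at random in $[0,N]$, then with probability at least $1-e^{-cs}$ the following holds for all supports in the continuum simultaneously, at every noise level below a constant. MUSIC with thresholded peak picking returns at most $(1+\varepsilon)s$ points, and every true frequency is within $O(1)$ Rayleigh lengths of one of them. If the frequencies are separated by a sufficiently large constant number of Rayleigh lengths, all but $\varepsilon s$ of them are located with error proportional to the noise. The constants depend only on $\varepsilon$. If instead $\lambda s$ sensors, $\lambda>1$, are drawn from a uniform linear array of sufficiently large aperture, the worst-case number of peaks is $\beta s$ up to an error $\varepsilon s$, where $\beta(1-e^{-\lambda/\beta})=1$. Both results follow from compressive Ingham inequalities for the bulk of the spectrum that have no logarithmic factor.**

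***Index Terms*—MUSIC, random arrays, phase transition, compressive Ingham inequalities, uniform spectral law**

## I. Introduction

In joint frequency estimation, $n$ sensors at positions $t_1,\dots,t_n\in[0,N]$ record $M$ snapshots of $s$ sources. The aperture $N$ is a positive integer, and one Rayleigh Length (RL) is $1/N$. Write $e(x)=e^{2\pi ix}$ and
$$\phi(\omega)=[e(\omega t_1)\ \dots\ e(\omega t_n)]^T,\qquad \Phi_T=[\phi(\omega)]_{\omega\in T}.$$
The data are
$$Y^E=\Phi_{\mathcal S}Z+E. \tag{1}$$
Here $\mathcal S=\{\omega_1,\dots,\omega_s\}\subset[0,1]$ is the unknown support, $Z\in\mathbb C^{s\times M}$ has rank $s$, and $E$ is arbitrary noise. We measure the noise by
$$\eta=\frac{\|E\|_2}{\sqrt n\,\sigma_s(Z)}.$$

The positions are independent with a common law $\mu$, for which we consider two choices.

- In the *lattice model*, $\mu$ is uniform on the Uniform Linear Array (ULA) $\{0,\dots,N-1\}$, and distances between frequencies are taken modulo 1.
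- In the *continuous model*, $\mu$ is uniform on $[0,N]$, and distances are the usual ones. This amounts to moving each lattice sensor by an independent uniform offset in $[0,1]$.

Liao [11] analyzed Schmidt's MUSIC algorithm [19] on a random subset of a ULA, building on the discrete Ingham inequalities of [12]. When $n^2=o(N)$, her model agrees with the lattice model outside an event of vanishing probability. She showed that $s+1$ sensors suffice for noiseless data on a prime grid. For each fixed support with a gap above 1 RL, she showed that $O(s\log s)$ sensors make the noise-space correlation function stable. Her experiments display a transition in $n$. This leaves open where the transition lies, whether one array serves all supports, and how many spurious minima the correlation function can have.

The stability guarantees known to us for all supports on a random array use coherence or the restricted isometry property, as in Fannjiang's analysis of MUSIC [5]. For random Fourier rows, the bounds of [17], [8] were recently improved to $O(s\log(2s)\log(2eN/s))$ rows [2]. No matrix has the restricted isometry property with fewer than order $s\log(N/s)$ rows [7, Ch. 10]. The off-grid guarantee of [20] concerns one signal with random signs and also has logarithmic factors. For $n$ proportional to $s$, limiting spectra [6], [18] and sparsity guarantees [4] are known for *random* supports. For worst-case supports on the lattice, Dirac combs create exact ambiguities below order $s\log s$ sensors [3]. Ambiguities of given arrays are studied in [13], [15].

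The contribution of this paper is to locate the transition, for all supports at once, when $\varepsilon s$ spurious peaks are allowed. For large $s$ and $N\le\exp(s^c)$, it lies at $n/s=1$ in the continuous model, with a noise tolerance independent of $s$ and $N$. In the lattice model a positive fraction of spurious peaks remains at every fixed ratio $n/s>1$. We compute the worst-case fraction and show that Dirac combs attain it.

There are two main ingredients. The first shows that the spectrum of $\Phi_T$ is close to its expectation simultaneously for all supports $T$ of bounded local density. A direct union bound fails, because there are about $(N/s)^s$ supports and the failure probability for one of them can be $e^{-O(s)}$. We use Maurey's sampling method, as in [17], inside a martingale. This step is related to sequential covers [16] and to the moment estimators of [10]. The second ingredient bounds the expected log-determinant from below. It uses the classical device of ordering the frequencies and applying Jensen's inequality for analytic functions [9].

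Section II describes the algorithm, Section III proves its stability, Section IV shows sharpness, and Section V concludes. The two ingredients are proved in the appendix. We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, and $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The gap of a set is the least distance between two of its points.

## II. MUSIC Algorithm

Let $n>s$. The signal space is spanned by $s$ leading left singular vectors of $Y^E$. Let $\mathcal P_2$ be the projection onto its orthogonal complement. The noise-space correlation function is
$$\mathcal R^E(\omega)=\|\mathcal P_2\phi(\omega)\|_2/\sqrt n .$$
Its minima are the peaks of the imaging function $1/\mathcal R^E$.

A spurious minimum may be as deep as a true one, so we use a threshold instead of keeping exactly $s$ minima.

**Peak picking with parameters $\theta,\gamma>0$.** Start with $\hat{\mathcal S}=\emptyset$. Among the frequencies at distance at least $\gamma/N$ from $\hat{\mathcal S}$ that satisfy $\mathcal R^E\le\theta$, add a minimizer of $\mathcal R^E$ to $\hat{\mathcal S}$. Repeat until none remains.

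**Lemma 1.** *We have $\mathcal R^E\le2\eta$ on $\mathcal S$. Moreover, every finite set $T$ satisfies*
$$\sum_{l>s}\sigma_l^2(\Phi_T)\le n\sum_{\omega\in T}\mathcal R^E(\omega)^2. \tag{2}$$

*Proof:* Since $\|\mathcal P_2Y^E\|_2=\sigma_{s+1}(Y^E)\le\|E\|_2$, we have $\|\mathcal P_2\Phi_{\mathcal S}Z\|_2\le2\|E\|_2$. Multiplying by the pseudoinverse of $Z$ gives the first claim. The matrix $(I-\mathcal P_2)\Phi_T$ has rank at most $s$, so the left side of (2) is at most $\|\mathcal P_2\Phi_T\|_F^2$. ∎

## III. Stability of MUSIC with Compressive Measurements

For a list $T=(\omega_1,\dots,\omega_q)$ put
$$v_t=q^{-1/2}\big(e(-\omega_jt)\big)_{j=1}^q,\qquad G_T=\frac1q\Phi_T^*\Phi_T=\sum_{i=1}^n v_{t_i}v_{t_i}^* .$$
Then $\|v_t\|_2=1$ and $\operatorname{tr}G_T=n$. Divide $[0,1]$ into the $N$ cells $[a/N,(a+1)/N)$, closing the last one. Call $T$ *admissible* if each cell contains at most two of its entries.

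**Theorem 1** (Uniform spectral law). *Let $\lambda\ge1$, $\varepsilon>0$, and let $\psi:[0,\infty)\to\mathbb R$ be Lipschitz. There are $c,q_0>0$ such that, in either model, if $q\ge q_0$, $n\le\lambda q$ and $N\le\exp(q^c)$, then with probability at least $1-e^{-cq}$,*
$$|\operatorname{tr}\psi(G_T)-\mathbb E\operatorname{tr}\psi(G_T)|\le\varepsilon q$$
*for all admissible $T$ of length $q$.*

The next lemma controls the expectation in the continuous model. It allows close pairs of frequencies, which we need for the error estimate.

**Lemma 2.** *For every $\delta>0$ there is $z_0\in(0,1/e)$ such that, for every $z\in(0,z_0]$, there are $\gamma>1$ and $q_0$ with the following property. Let $n\ge q\ge q_0$, and let $T=\{\omega_1<\dots<\omega_q\}$ satisfy $\omega_{j+2}-\omega_j\ge\gamma/N$ for all $j\le q-2$. Put $x_j=\min\{1,N(\omega_{j+1}-\omega_j)\}$ and $x_q=1$. Then, in the continuous model,*
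$$\mathbb E\log\det(zI+G_T)\ge-\delta q\log\frac1z-2\sum_{j=1}^q\log\frac1{x_j}. \tag{3}$$

Both results are proved in the appendix. They yield the following compressive Ingham inequalities.

**Theorem 2.** *Let $\lambda\ge1$ and $\varepsilon>0$. There are $a,\gamma,c,q_0>0$ such that, if $q\ge q_0$, $n\le\lambda q$ and $N\le\exp(q^c)$, the following holds with probability at least $1-e^{-cq}$. For every set $T$ of $q$ frequencies with gap at least $\gamma/N$, the number of singular values of $\Phi_T$ that are at least $a\sqrt n$ is*

1. *at least $(1-\varepsilon)q$ in the continuous model, provided $n\ge q$;*
2. *at least $(1-e^{-n/q}-\varepsilon)q$ in the lattice model.*

*Proof:* 1) Apply Lemma 2 with $\delta=\varepsilon/8$ and Theorem 1 with $\psi(x)=\log(z+x)$. With the stated probability,
$$\log\det(zI+G_T)\ge-2\delta q\log(1/z)$$
for all the sets $T$ in question. Suppose $r$ eigenvalues of $G_T$ are at most $z$. Since $\log(z+x)\le x$, the log-determinant is at most $r\log(2z)+n$. Hence
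$$r\log\frac1{2z}\le\frac{\varepsilon q}{4}\log\frac1z+\lambda q .$$
For $z$ small in terms of $\lambda,\varepsilon$, this gives $r\le\varepsilon q$. Take $a=\sqrt{z/\lambda}$.

2) For $\tau>0$, at most $e^{1/\tau}\operatorname{tr}e^{-\tau G_T}$ eigenvalues lie in $[0,\tau^{-2}]$. By Theorem 1 and Lemma 4 of the appendix, this number is uniformly bounded by
$$e^{1/\tau}q\Big[\exp\big(-(1-e^{-\tau})(1-\gamma^{-1})\,n/q\big)+\varepsilon/4\Big].$$
For large $\tau$ and $\gamma$ this is at most $(e^{-n/q}+\varepsilon)q$. Take $a=1/(\tau\sqrt\lambda)$. ∎

**Remark 1.** The corresponding upper inequality is automatic. Since $\|\Phi_T\|_F^2=nq$, at most $\varepsilon q$ singular values exceed $\sqrt{n/\varepsilon}$.

For $\lambda>1$, put $\beta=1$ in the continuous model. In the lattice model, let $\beta>1$ solve
$$\beta\,(1-e^{-\lambda/\beta})=1. \tag{4}$$
The left side increases strictly from $0$ to $\lambda$ on $(0,\infty)$, so the solution is unique. Our main result is the following.

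**Theorem 3.** *Let $\lambda>1$, $\varepsilon>0$ and $n=\lceil\lambda s\rceil$. There are $\theta,\gamma,C,c,s_0>0$, depending only on $\lambda$ and $\varepsilon$, with the following property. If $s\ge s_0$ and $N\le\exp(s^c)$, then with probability at least $1-e^{-cs}$ the statements below hold simultaneously for all supports $\mathcal S$ of size $s$, all $Z$ of rank $s$, and all $E$ with $\eta\le\theta/2$.*

1. *Peak picking with parameters $\theta,\gamma$ returns at most $(\beta+\varepsilon)s$ points, and every $\omega_j\in\mathcal S$ is at distance less than $\gamma/N$ from $\hat{\mathcal S}$.*
2. *If $\mathcal S$ has gap at least $3\gamma/N$, the points of $\hat{\mathcal S}$ nearest to $\omega_1,\dots,\omega_s$ are distinct. Thus at most $(\beta-1+\varepsilon)s$ returned points are spurious.*
3. *In the continuous model, under the same gap condition,*
$$\operatorname{dist}(\omega_j,\hat{\mathcal S})\le C\eta/N$$
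*for all but at most $\varepsilon s$ indices $j$.*

*Proof:* We may assume $\varepsilon<\lambda-1$. The arguments below remain valid if $\gamma$ is increased or $\theta$ is decreased, so one choice serves all three parts.

1) Put $q=\lfloor(\beta+\varepsilon)s\rfloor$. In the continuous model $q\le n$. In the lattice model $q(1-e^{-n/q})/s$ tends to a limit greater than 1, by (4). In either case Theorem 2 gives $a,\varepsilon'>0$ such that, for every $T$ of size $q$ and gap at least $\gamma/N$, the matrix $\Phi_T$ has at least $(1+\varepsilon')s$ singular values not smaller than $a\sqrt n$.

If $\hat{\mathcal S}$ had $q$ points, (2) applied to them would give $\varepsilon'sa^2\le q\theta^2$. This is false for small $\theta$.

By Lemma 1, $\mathcal R^E(\omega_j)\le2\eta\le\theta$. The procedure therefore cannot stop before it picks a point at distance less than $\gamma/N$ from $\omega_j$. Let $\hat\omega_j$ be the first such point. When it was picked, $\omega_j$ was still available, so
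$$\mathcal R^E(\hat\omega_j)\le2\eta. \tag{5}$$

2) This follows from part 1.

3) Put $r=\lceil\varepsilon s\rceil$, $q=s+r$ and $\delta=\varepsilon/(16\lambda)$. Then $q\le n\le2\lambda s$. Choose a small constant $x\le1/2$ such that $z=x^4$ is allowed in Lemma 2. Take $C=1/x$ and $\theta\le x^2$. By Theorem 1, with the stated probability, (3) holds without the expectation and with $2\delta$ in place of $\delta$, for all $T$ covered by Lemma 2.

Suppose that $X_j:=N|\hat\omega_j-\omega_j|>\eta/x$ for $r$ indices $j$. For each of them we construct $\omega_j'$ with
$$x\le N|\omega_j'-\omega_j|<\gamma,\qquad \mathcal R^E(\omega_j')\le50x^2. \tag{6}$$
If $X_j\ge x$, take $\omega_j'=\hat\omega_j$ and use (5). Otherwise take $\omega_j'=\omega_j\pm x/N\in[0,1]$. The function $g=\mathcal P_2\phi/\sqrt n$ satisfies $\|g''\|_2\le(2\pi N)^2$. Linear extrapolation from $\omega_j$ and $\hat\omega_j$ gives
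$$\|g(\omega_j')\|_2\le2\eta+\frac{x}{X_j}\,4\eta+4\pi^2x^2\le50x^2 .$$

Let $T$ consist of $\mathcal S$ and these $r$ points. It is a union of singletons and pairs at mutual distance at least $\gamma/N$, so it is covered by Lemma 2. At most $r$ of its numbers $x_l$ differ from 1, and these are at least $x$. Since $8\delta q\le r$,
$$\log\det(zI+G_T)\ge-(8\delta q+2r)\log\frac1x\ge-3r\log\frac1x .$$
On the other hand, by (2) and (6), the $r$ smallest eigenvalues of $G_T$ sum to at most $2500nz$. Use $\log(z+u)\le\log z+u/z$ for these eigenvalues and $\log(z+u)\le u$ for the others. This gives
$$\log\det(zI+G_T)\le-4r\log\frac1x+2501\,n .$$
Thus $\varepsilon\log(1/x)\le5002\lambda$, which is false for small $x$. ∎

## IV. Sharpness

The condition $\lambda>1$ is necessary in both models. For $n\le s$ the signal space is all of $\mathbb C^n$, and $\mathcal R^E$ vanishes identically. The constant (4) is also optimal, by the Dirac comb construction of [3].

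**Theorem 4.** *In the lattice model let $\lambda>1$, $0<\varepsilon<\beta-1$, $n=\lceil\lambda s\rceil$ and $q=\lceil(\beta-\varepsilon)s\rceil$. For some $c>0$ and all large $s$, with probability at least $1-e^{-cs}$ there is a support $\mathcal S\subset T=\{0,1/q,\dots,(q-1)/q\}$ of size $s$ such that $\mathcal R^E$ vanishes on all of $T$ when $E=0$. If $N\ge3\gamma q$, this support has gap at least $3\gamma/N$, and peak picking returns at least $q$ points.*

*Proof:* A row of $\Phi_T$ depends only on $t_i$ modulo $q$. Hence $\operatorname{rank}\Phi_T$ is at most the number of occupied residue classes. By concavity, the mean of this number is at most $q(1-(1-1/q)^n)$. Divided by $s$, this bound tends to a limit less than 1, by (4). McDiarmid's inequality gives $\operatorname{rank}\Phi_T\le s$ with the stated probability.

Choose $s$ columns that span the range of $\Phi_T$, and let $\mathcal S$ be their frequencies. Then every $\phi(\omega)$ with $\omega\in T$ lies in the signal space. Each point of $T$ has a returned point within $\gamma/N$, and these returned points are distinct when $N\ge3\gamma q$. ∎

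For $\lambda=2,3,5$, equation (4) gives $\beta\approx1.255,\ 1.063,\ 1.007$. With twice as many lattice sensors as sources, the worst support thus produces about one spurious peak for every four sources. Random offsets of the sensors make this proportion arbitrarily small, under the hypotheses of Theorem 3.

## V. Conclusions

For large $s$ and apertures up to $\exp(s^c)$, any fixed fraction of extra sensors, placed at random off the lattice, lets MUSIC detect every support at a constant noise level with an arbitrarily small fraction of spurious peaks. On the lattice, the worst-case fraction is $\beta-1$.

We do not remove the last $\varepsilon s$ exceptions. The error bound proportional to the noise is proved only in the continuous model, and it requires a gap of a large constant number of RL. The constants are not optimized, and $c$ and $s_0$ come from a compactness argument.

## Appendix

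Section A collects standard estimates. Lemma 2 is proved in Section B and Theorem 1 in Section C. For $\mathbf c\in\mathbb C^q$ we write $f(t)=\sum_jc_je(\omega_jt)=\sqrt q\,v_t^*\mathbf c$.

### A. Preliminary estimates

We use [7, Theorem 12.31]. For an orthonormal system of $N$ functions bounded by 1, take $m\ge Cq\log^4N$ independent samples, where $C$ is absolute. With probability at least $1-N^{-\log^3N}$, the sampling matrix divided by $\sqrt m$ has restricted isometry constant of order $q$ at most $1/2$.

**Lemma 3.** *Put $B=2e^{4\pi}$. In either model, for admissible $T$ and all real $h$,*
$$\int|f(t+h)|^2d\mu(t)\le B\|\mathbf c\|_2^2. \tag{7}$$
*For at most $2\lambda q$ sensors, with probability at least $1-N^{-\log^3N}$, all admissible $T$ of length $q$ satisfy*
$$\|G_T\|_2\le\Lambda:=C(\lambda)\log^4(2N). \tag{8}$$

*Proof:* A translation changes only the phases of $\mathbf c$, so take $h=0$. Write $\omega_j=(a_j+\xi_j)/N$, where $a_j$ is the cell index and $0\le\xi_j\le1$. Then
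$$f(t)=\sum_{r\ge0}\frac{(2\pi it/N)^r}{r!}f_r(t),\qquad f_r(t)=\sum_jc_j\xi_j^r\,e(a_jt/N).$$
The functions $e(at/N)$, $0\le a<N$, are orthonormal in $L^2(\mu)$. In this system $f_r$ has at most $q$ nonzero coefficients, with norm at most $\sqrt2\|\mathbf c\|_2$. The triangle inequality gives (7).

For (8), add independent sensors until their number reaches a suitable multiple of $q\log^4(2N)$. Then apply the quoted theorem to each $f_r$ and sum in the same way. ∎

**Lemma 4.** *For admissible $T$, $\mathbb E\operatorname{tr}e^{G_T}\le q\exp((e-1)Bn/q)$. In the lattice model, if $T$ has gap at least $\gamma/N$ with $\gamma>1$, then for $\tau>0$,*
$$\mathbb E\operatorname{tr}e^{-\tau G_T}\le q\exp\big(-(1-e^{-\tau})(1-\gamma^{-1})\,n/q\big).$$

*Proof:* This is the argument of [1]. For a unit vector $v$ and real $u$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{u(G+vv^*)}\le\operatorname{tr}\big[e^{uG}(I+(e^u-1)vv^*)\big].$$
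Add the sensors one at a time. For $u=1$, use $\mathbb Ev_tv_t^*\preceq(B/q)I$, which is (7). For $u=-\tau$, use $\mathbb Ev_tv_t^*\succeq q^{-1}(1-\gamma^{-1})I$. This follows from the Montgomery–Vaughan bound $\sum_{t=0}^{N-1}|f(t)|^2\ge(N-1/\text{gap})\|\mathbf c\|_2^2$ [14]. ∎

### B. The expected log-determinant

*Orthogonalization.* Fix $m\ge0$ sensors and use the Hilbert norm
$$\|f\|_z^2=z\|\mathbf c\|_2^2+\frac1q\sum_{i\le m}|f(t_i)|^2 .$$
Among sums with frequencies $\omega_j,\dots,\omega_q$ and coefficient 1 at $\omega_j$, let $f_j$ have the least norm. Put $d_j=\|f_j\|_z^2\ge z$. The $f_j$ are orthogonal, and $\prod_{l\ge j}d_l$ is the corresponding trailing principal minor of $zI+G_T$. By the matrix determinant lemma, an additional sensor at $t$ multiplies this minor by
$$1+\frac1q\sum_{l\ge j}\frac{|f_l(t)|^2}{d_l}. \tag{9}$$

*A Jensen inequality.* Fix $h>0$. Let $p$ be the convolution of the uniform density on $[0,N]$ with the Poisson kernel of the upper half-plane at height $hN$. Then $p\le1/N$. Its mass $\kappa$ outside $[0,N]$ depends only on $h$ and tends to 0 with $h$. Take $\gamma>1$ so large that $2\sum_{r\ge1}e^{-4\pi h\gamma r}\le z$. In particular, $T$ is admissible. We claim that, for an absolute constant $C_0>0$,
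$$\log\frac{x_j^2}{d_j}\le C_0+\kappa\log\Big(1+\frac B{\kappa z}\Big)+\int\log\Big(1+\frac{|f_j|^2}{d_j}\Big)d\mu. \tag{10}$$

Let $\mathbf c$ be the coefficient vector of $f_j$. The function $F(w)=f_j(w)e(-\omega_jw)$ is analytic and bounded in the upper half-plane. Split it as $F=F_0+F_1$, where
$$F_0(w)=1+c_{j+1}e((\omega_{j+1}-\omega_j)w),$$
with $F_0=1$ if $j=q$. On the line $\operatorname{Im}w=hN$, Cauchy–Schwarz and the choice of $\gamma$ give $|F_1|^2\le z\|\mathbf c\|_2^2\le d_j$. On that line, therefore,
$$1+|F|^2/d_j\ge|F_0|^2/(2d_j).$$

We have $|1+\rho e^{i\varphi}|\ge|\sin\varphi|$ for all $\rho\ge0$. Also, the mean of $\log|\sin|$ over any interval of length $2\pi X$ is at least $\log\min(1,X)-O(1)$. So the mean of $\log|F_0(\xi+ihN)|$ over $\xi\in[0,N]$ is at least $\log x_j-O(1)$.

The function $\log(1+|F|^2/d_j)$ is bounded and subharmonic, so it is at most its Poisson integral. Averaging over $\xi\in[0,N]$ yields
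$$\log\frac{x_j^2}{d_j}\le C_0+\int_{\mathbb R}\log\Big(1+\frac{|f_j(t)|^2}{d_j}\Big)p(t)\,dt .$$
On $[0,N]$ use $p\le1/N$. Since $p$ is a mixture of translates of $\mu$, (7) gives $\int|f_j|^2p\le Bd_j/z$. By concavity of the logarithm, the part outside $[0,N]$ is at most $\kappa\log(1+B/(\kappa z))$. This proves (10).

*A recursion over blocks.* Fix an integer $K\le q$ and put $b=\lfloor q/K\rfloor$, so that $q/b\le2K$. For $0\le k\le K$ let $J_k=\{j:q-kb<j\le q\}$. With $m$ random sensors, put
$$V_k(m)=\mathbb E\sum_{j\in J_k}\log d_j .$$
By concavity,
$$\frac1b\sum_{j\in J_k\setminus J_{k-1}}\log\Big(1+\frac{|f_j(t)|^2}{d_j}\Big)\le\log(2K)+\log\Big(1+\frac1q\sum_{j\in J_k}\frac{|f_j(t)|^2}{d_j}\Big).$$
By (9), the last logarithm has mean $V_k(m+1)-V_k(m)$ over the sensors and $t\sim\mu$. Summing (10) over $J_k\setminus J_{k-1}$ thus gives
$$V_{k-1}(m)-V_k(m)\le a_k+b\,[V_k(m+1)-V_k(m)],$$
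where
$$a_k=\sum_{j\in J_k\setminus J_{k-1}}\Big[2\log\frac1{x_j}+C_0+\log(2K)+\kappa\log\Big(1+\frac B{\kappa z}\Big)\Big]\ge0 .$$
For $W_k=V_k+a_1+\dots+a_k$ this reads
$$W_k(m+1)\ge\Big(1-\frac1b\Big)W_k(m)+\frac1bW_{k-1}(m).$$
The boundary values are $W_0=0$ and $W_k(0)\ge-kb\log(1/z)$. Induction on $m$ gives
$$W_k(m)\ge-b\log(1/z)\;\mathbb E\big(k-\mathrm{Bin}(m,1/b)\big)_+ .$$
Since $n\ge Kb$,
$$\mathbb E(K-\mathrm{Bin}(n,1/b))_+\le\mathbb E|K-\mathrm{Bin}(Kb,1/b)|\le\sqrt K .$$
Fewer than $K$ indices lie outside $J_K$, and each has $d_j\ge z$. Hence
$$\begin{aligned}\mathbb E\log\det(zI+G_T)\ge{}&-2\sum_j\log\frac1{x_j}-q\Big(\frac1{\sqrt K}+\kappa+\frac Kq\Big)\log\frac1z\\&-q\Big(C_0+\log(2K)+\kappa\log\Big(1+\frac B\kappa\Big)\Big).\end{aligned}$$
Choose $K$, $h$ and $q_0$ so that $K^{-1/2}$, $\kappa$ and $K/q_0$ are each at most $\delta/4$, with $q_0\ge K$. Then choose $z_0$ so that the last bracket is at most $(\delta/4)\log(1/z_0)$. Finally, given $z$, choose $\gamma$ as above. This proves Lemma 2. ∎

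### C. Uniformity over all supports

We may assume $q\le2N$, since otherwise no list is admissible. We drop the subscript $T$. For a fixed moment order $k$, write $A\lesssim A'$ if $A\le C\Lambda^CA'$ with $C=C(k,\lambda)$. In particular $\log(Nq)\lesssim1$.

All traces and norms below are deterministically $\lesssim q^{O(k)}$. The event that (8) fails therefore contributes $\lesssim q^{-1}$ to their expectations. This is smaller than every bound claimed, so we use (8) freely.

Until the last step, restrict $T$ to admissible lists on the grid of spacing $1/(Nq^2)$. Fix a set $\mathcal Y\subset[0,N]$ with at most $\lambda q$ points. A *test matrix* for $T$ is either $Q=I$ or a matrix
$$Q=\sum_{j=1}^q\zeta_j\,v_{y_j}\mathbf e_j^*,\qquad y_j\in\mathcal Y,\quad\zeta_j\in\{0,\pm1,\pm i\},\quad\|Q\|_2\le\Lambda, \tag{11}$$
where the $\mathbf e_j$ are the coordinate vectors. Define
$$\Delta_k=\sup\ \frac1q\,\mathbb E\max_{T,Q}\big|\operatorname{tr}(QG^k)-\mathbb E\operatorname{tr}(QG^k)\big|,$$
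$$L_k=\sup\ \frac1q\,\mathbb E\max_T\sum_{i=1}^{n'}\|G^kv_{u_i}\|_\infty .$$
Here $u_1,\dots,u_{n'}$ are independent samples from $\mu$, independent of the sensors. The first supremum is over $n\le\lambda q$ and $\mathcal Y$, and the second is over $n,n'\le\lambda q$.

We bound these quantities alternately, starting from $L_0\le\lambda q^{-1/2}$. A small $L_l$ means that the vectors $G^lv_t$ have no dominant coordinate, which allows us to sample the frequencies. The matrices (11) in turn detect dominant coordinates at the next order.

**Lemma 5.** *Let $k\ge1$ and $0<\alpha\le1/2$. If $L_l\lesssim q^{-\alpha}$ for all $l<k$, then $\Delta_k\lesssim q^{-\alpha/(2k+2)}$.*

*Proof:* Let $(T,Q)$ be the first maximizer in the definition of $\Delta_k$, in a fixed ordering. It is a symmetric function of $t_1,\dots,t_n$.

*Telescoping.* Take an independent copy $t_1',\dots,t_n'$ of the sensors. Let $G_i$ be the matrix formed from $t_1,\dots,t_{i-1},t_{i+1}',\dots,t_n'$, and put
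$$h_i(t)=\operatorname{tr}\big(Q[(G_i+v_tv_t^*)^k-G_i^k]\big).$$
The difference between the values of $\operatorname{tr}(QG^k)$ for the two samples is $\sum_i[h_i(t_i)-h_i(t_i')]$. Since $t_i'$ is independent of $h_i$, it suffices to bound
$$\mathbb E\Big|\sum_{i=1}^n\Big(h_i(t_i)-\int h_i\,d\mu\Big)\Big|. \tag{12}$$
Expanding the power shows that $h_i(t)$ is a fixed polynomial in the scalars
$$v_t^*G_i^bPG_i^av_t,\qquad P\in\{I,Q\},\quad a+b\le k-1. \tag{13}$$
Each has modulus at most $\Lambda^k$.

*Sampling the frequencies.* Put $\rho=q^{-\alpha/(k+1)}$. Let $D_0,\dots,D_k$ be diagonal matrices, independent of everything else, with independent entries equal to $1/\rho$ with probability $\rho$ and to 0 otherwise. Write (13) as $v_t^*A_1\cdots A_rv_t$ with $r=a+b+1$, and estimate it by
$$v_t^*D_0A_1D_1\cdots A_rD_rv_t. \tag{14}$$

Replace $D_0,\dots,D_b$ by $I$ from left to right, and then $D_r,\dots,D_{b+1}$ from right to left. Up to conjugation, each replacement changes the expression by $(G_i^lv_t)^*(D-I)w$. Here $l<k$, $D$ is the matrix being replaced, and $w$ does not depend on $D$. Since $\mathbb E_D\|Dx\|_2^2=\|x\|_2^2/\rho$, we have $\mathbb E_D\|w\|_2^2\le(\Lambda^2/\rho)^k$. Consequently
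$$\mathbb E_D\big|(G_i^lv_t)^*(D-I)w\big|^2\le\rho^{-1}(\Lambda^2/\rho)^k\,\|G_i^lv_t\|_\infty^2 .$$
Project each estimate (14) onto the disc of radius $\Lambda^k$ and substitute it into the polynomial. The resulting function $\tilde h_i$ always satisfies $|\tilde h_i|\lesssim1$. On the event (8),
$$\mathbb E_D|\tilde h_i(t)-h_i(t)|\lesssim\rho^{-k}\sum_{l<k}\|G_i^lv_t\|_\infty. \tag{15}$$

*The approximation error.* The list $T$ is symmetric in the sensors, and $G_i$ involves $t_i,\dots,t_n$ only through $T$. Therefore
$$\mathbb E\|G_i^lv_{t_i}\|_\infty=\frac1{n-i+1}\,\mathbb E\sum_{m=i}^n\|G_i^lv_{t_m}\|_\infty\le\frac{qL_l}{n-i+1}.$$
The inequality follows by maximizing over $T$, because $t_i,\dots,t_n$ are independent of the positions that form $G_i$. Using $n$ fresh points in the same way gives $\mathbb E\int\|G_i^lv_t\|_\infty d\mu(t)\le qL_l/n$. By (15), replacing every $h_i$ by $\tilde h_i$ changes (12) by $\lesssim\rho^{-k}q^{1-\alpha}=\rho q$.

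*The martingale.* Call the following data the *summary*: the supports of $D_0,\dots,D_k$, the values $(\omega_j,y_j,\zeta_j)$ for $j$ in these supports, and whether $Q=I$. An entry of $G_i$ or $Q$ involves only the data of its own row and column. So $\tilde h_i$ is determined by the summary and the positions that form $G_i$.

Except with probability $e^{-\rho q/3}$, which is negligible, the supports have total size at most $2(k+1)\rho q$. The logarithm of the number of such summaries is $\lesssim\rho q$.

Fix one of these summaries and condition on $t_1',\dots,t_n'$. Then $\tilde h_i$ depends only on $t_1,\dots,t_{i-1}$. The terms $\tilde h_i(t_i)-\int\tilde h_id\mu$ are therefore martingale differences of size $\lesssim1$. By Azuma's inequality and a union bound, the expected maximum over summaries of the modulus of their sum is $\lesssim\sqrt{n\rho q}\lesssim q\sqrt\rho$.

Thus (12) is $\lesssim q\sqrt\rho$, as claimed. ∎

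**Lemma 6.** *For fixed $T$ and $Q$ of the form (11), $|\mathbb E\operatorname{tr}(QG^k)|\lesssim q^{2/3}$.*

*Proof:* Put $W=\mathbb EG^k$ and $U_h=\operatorname{diag}(e(-\omega_jh))$, so that $v_{t+h}=U_hv_t$. Let $H=\lceil Nq^{-1/3}\rceil$ and $h\in\{0,\dots,H-1\}$.

The shift $t\mapsto t+h \bmod N$ preserves $\mu$. It differs from the ordinary shift at $nh/N\lesssim q^{2/3}$ sensors on average. Each such sensor changes $G$ by at most 2 in nuclear norm. Telescoping the $k$th power and using (8) gives
$$\|W-U_hWU_h^*\|_*\lesssim q^{2/3}.$$
Let $W'$ be the average of $U_hWU_h^*$ over $h$. Then $|\operatorname{tr}(Q(W-W'))|\lesssim q^{2/3}$.

The entries of $W'$ are $W_{jl}\,m(\omega_j-\omega_l)$, where $|m(\xi)|\le\min\{1,(H\operatorname{dist}(\xi,\mathbb Z))^{-1}\}$. Admissibility gives
$$\sum_l|m(\omega_j-\omega_l)|^2=O(N/H)=O(q^{1/3}).$$
Each row of $W$ has norm $\lesssim1$, so Cauchy–Schwarz yields $\|W'v_y\|_\infty\lesssim q^{-1/3}$ for every $y$. Hence
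$$|\operatorname{tr}(QW')|\le\sum_j|(W'v_{y_j})_j|\lesssim q^{2/3}. \qquad\blacksquare$$

**Lemma 7.** *For $k\ge1$, $L_k\lesssim(\Delta_k+q^{-1/3})^{1/4}$.*

*Proof:* Put $\mathcal Y=\{u_1,\dots,u_{n'}\}$ and $G'=\sum_iv_{u_i}v_{u_i}^*$. We use (8) for both $G$ and $G'$. Given $x>0$ and $T$, let $I_T$ be the set of $i$ with $\|G^kv_{u_i}\|_\infty\ge x$. For $i\in I_T$ choose a coordinate $j(i)$ attaining this norm.

For every $j$,
$$\sum_i|(G^kv_{u_i})_j|^2=\mathbf e_j^*G^kG'G^k\mathbf e_j\le\Lambda^{2k+1}.$$
So $j(i)$ takes at least $|I_T|x^2/\Lambda^{2k+1}$ distinct values. For each such value $j$, choose one preimage $i$ and set $y_j=u_i$. Choose $\zeta_j\in\{\pm1,\pm i\}$ with $\operatorname{Re}[\zeta_j(G^kv_{y_j})_j]\ge x/2$. Set all other $\zeta_j$ to 0.

The chosen preimages are distinct, so $QQ^*\preceq G'$ and $Q$ is a test matrix. It satisfies
$$|\operatorname{tr}(QG^k)|\ge\frac{|I_T|\,x^3}{2\Lambda^{2k+1}} .$$
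Conditioning on $\mathcal Y$, the definition of $\Delta_k$ and Lemma 6 give
$$\mathbb E\max_T|I_T|\lesssim x^{-3}(q\Delta_k+q^{2/3}).$$
Finally, $\sum_i\|G^kv_{u_i}\|_\infty\le\lambda qx+\Lambda^k|I_T|$. Take $x=(\Delta_k+q^{-1/3})^{1/4}$. ∎

*Proof of Theorem 1:* By Lemmas 5 and 7 and induction, for each $k$ there is $\alpha_k\in(0,1)$ with $\Delta_k\lesssim q^{-\alpha_k}$.

Now let $T$ be any admissible list. Rounding its entries down to the grid preserves admissibility and changes each $v_{t_i}$ by at most $2\pi/q^2$. It therefore changes $\operatorname{tr}G^k$ by $\lesssim q^{-1}$. Taking $Q=I$, we obtain
$$\mathbb E\sup_T\frac1q\big|\operatorname{tr}G_T^k-\mathbb E\operatorname{tr}G_T^k\big|\lesssim q^{-\alpha_k}, \tag{16}$$
with the supremum over all admissible lists.

We pass from moments to $\psi$ using the following fact. Given $A<\infty$, there are $J$ and $\delta>0$ such that, if $\nu,\nu'$ are probability measures on $[0,\infty)$ with $\int e^xd\nu\le A$ whose first $J$ moments differ by at most $\delta$, then
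$$\Big|\int\psi\,d\nu-\int\psi\,d\nu'\Big|\le\varepsilon/4 .$$
Otherwise there would be counterexamples with $J\to\infty$ and $\delta\to0$. Along a subsequence, the moments of both measures would converge to the same numbers $m_k\le A\,k!$. These determine a unique measure by Carleman's criterion. Both sequences would converge weakly to it with bounded second moments. The integrals of $\psi$ would then have the same limit, a contradiction.

Apply this fact with $\nu'$ the spectral distribution of $G_T$ and $\nu=\mathbb E\nu'$. Lemma 4 allows $A=\exp((e-1)B\lambda)$. Choose $c$ so small that, for $N\le\exp(q^c)$ and $k\le J$, the bound in (16) tends to zero, including its powers of $\Lambda$. By Markov's inequality,
$$\Gamma:=\sup_T|\operatorname{tr}\psi(G_T)-\mathbb E\operatorname{tr}\psi(G_T)|\le\varepsilon q/4$$
with probability tending to one, uniformly in $n$ and $N$.

Replacing one sensor changes $G_T$ by at most 2 in nuclear norm. It therefore changes $\operatorname{tr}\psi(G_T)$, and hence $\Gamma$, by at most $2\operatorname{Lip}(\psi)$. In particular $\Gamma\le2n\operatorname{Lip}(\psi)$, so $\mathbb E\Gamma\le\varepsilon q/2$ for large $q$. After decreasing $c$, McDiarmid's inequality gives $\mathbb P(\Gamma>\varepsilon q)\le e^{-cq}$. ∎
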